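\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ex}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{result}{Result}[section]

\title{On Estimation of Conditional Modes\\ with Flat or Tied Peaks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the conditional mode can be estimated in a linear quantile model when the peak of the density need not be unique or curved.
We assume instead that the derivative of the coefficient curve is $\lambda$-separated from itself, which holds generically when there are at least two regressors.
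We obtain the minimax error probability at a random test point, up to constant factors, jointly in the sample size, the error level, and $\lambda$.
For three times differentiable densities and fixed $\lambda$, the mean absolute error keeps the classical rate $n^{-2/7}$, but the mean square error is of exact order $(\log n/n)^{3/7}$.
For twice differentiable densities, the estimator of Ohta and Hara, computed on a coarse grid, is rate optimal.
A double-helix example shows that two regressors require polynomially more separation than one.
\end{abstract}

\section{Introduction}

The conditional mode $m(x)$ is the most likely value of a response at the covariate value $x$, and it is a useful summary of skewed data.
It can be estimated by assuming that $m$ is linear~\cite{KS,YL}, or by kernel density estimation~\cite{CGTW}.
Ohta and Hara~\cite{OH} introduced a third approach.
They model the conditional quantiles as $x^\top\beta(\tau)$ and look for the level $\tau$ at which the fitted quantiles are most tightly packed.
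Ota, Kato, and Hara~\cite{OKH} derived the limit law of this estimator.
Zhang, Kato, and Ruppert~\cite{ZKR} improved its rate to $n^{-2/7}$ by smoothing, and Finn and Horta~\cite{FH} studied a variant with a smoothed loss.

Two questions remain.
The first concerns identification.
All of these rates require a unique and well-separated peak at each covariate value considered.
In \cite{OH}, this is the role of Assumptions A2, A4, and A5.
However, if one peak dominates in one region and a different peak dominates in another, the two must be tied somewhere in between, and a small change of the model does not remove the tie.
The second question concerns optimality.
Ohta and Hara evaluate their method by the mean square error at random test points, which includes the points near such ties.
The classical lower bounds~\cite{Romano,DL,AQZ} treat a single sharp peak and do not capture their contribution.

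Without covariates, dropping the identification conditions makes uniformly consistent estimation impossible.
In this study, we show that continuous covariates change the situation.
We replace the identification conditions by
\begin{align}
\|\beta'(\tau)-\beta'(\sigma)\|\ge\lambda|\tau-\sigma| .
\label{eq:sep}
\end{align}
This allows flat tops, ties, and jumps of $m$, and it forces them to be rare.

We make two contributions.
First, we find the minimax probability of an error larger than $t$, with matching bounds in $n$, $t$, and $\lambda$, including all logarithms.
For fixed $\lambda$, we also find the minimax rate of every moment of the error.
The rates change form at the first and at the second moment.
Under the smoothness assumed in \cite{OH}, or under unimodality with no quantitative smoothness, the original estimator is rate optimal on a suitable grid.

Second, we find how much separation is needed.
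Let $\delta_n=(\log n/n)^{\alpha/(2\alpha+1)}$, where $\alpha$ is the smoothness of the density.
Uniform consistency is possible exactly when $\lambda\gg\delta_n$ for one regressor, and exactly when $\lambda\gg\delta_n^{\alpha/(\alpha+1)}$ for two or more.
The extremal curve $\beta'$ in the second case contains double helices, which cannot be drawn in the plane.

The idea that a random linear term breaks ties is well known.
It underlies the isolation lemma~\cite{MVV,BV} and the almost sure uniqueness theorem of Cox~\cite{Cox}.
Belloni, Fang, and Shen~\cite{BFS} bound the probability of a near tie between two Gaussian maxima.
For fixed $\lambda$, our upper bound on the mean square error is close to the stability of gradients of convex functions~\cite{CCM}, but that argument gives the factor $\lambda^{-2}$.
The sharp factor $\lambda^{-1-1/\alpha}$ comes from a new tie-breaking inequality for curves.

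Section~\ref{sec:pre} introduces the model, and Section~\ref{sec:est} the estimators.
Section~\ref{sec:theory} states the main results, which Section~\ref{sec:compare} compares with earlier rates.
Section~\ref{sec:ext} treats unimodal densities and the genericity of Eq.\ (\ref{eq:sep}), and Section~\ref{sec:conc} concludes.

\paragraph{Notation}
The norm $\|\cdot\|$ is Euclidean, and $|I|$ is the length of an interval.
We fix $\alpha\ge2$ and put $\nu=\lceil\alpha\rceil$.
The H\"older norm $\|g\|_\alpha$ is the maximum of the supremum norms of $g,\dots,g^{(\nu-1)}$ and the $(\alpha-\nu+1)$-H\"older constant of $g^{(\nu-1)}$.
Positive constants $c$ and $C$ may change between occurrences.
Unless stated otherwise, they depend only on $\alpha$ and on the fixed quantities in Assumption~\ref{as:model}, and in particular not on $n$, $t$, or $\lambda$.
We write $a\asymp b$ if $cb\le a\le Cb$.
Throughout, $n$ exceeds a constant of this kind.

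\section{Preliminaries}
\label{sec:pre}

\subsection{Linear Quantile Model}

Fix $p\ge2$, $L\ge2$, and $\varepsilon\in(0,1/8]$.
Let $\X=\{1\}\times[-1,1]^{p-1}$, so that there are $p-1$ regressors.
Let $\T=[2\varepsilon,1-2\varepsilon]$, $\T'=[3\varepsilon/2,1-3\varepsilon/2]$, and $\T^+=[\varepsilon,1-\varepsilon]$.
We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$.

\begin{assumption}
\label{as:model}
The data satisfy the following conditions.
\begin{enumerate}[leftmargin=26pt]
\item[\rm B0.] $X=(1,Z)$, where $Z$ has a fixed density on $[-1,1]^{p-1}$ that is bounded away from zero and infinity.
For $x\in\X$, the conditional quantile function is $x^\top\beta(\tau)$.
The derivative $\gamma:=\beta'$ is continuous on $(0,1)$, and $s(\tau|x):=x^\top\gamma(\tau)>0$.
\item[\rm B1.] $\|\beta(\tau)\|\le L$ and $1/L\le s(\tau|x)\le L$ for $\tau\in\T^+$ and $x\in\X$.
\end{enumerate}
\end{assumption}

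The conditional density satisfies $f(x^\top\beta(\tau)|x)=1/s(\tau|x)$.
Finding the mode therefore amounts to minimizing a linear function over the curve $\gamma$.

\subsection{Increments of the Regression Quantiles}

Let $\hat\beta(\tau)$ minimize $\sum_i\rho_\tau(Y_i-X_i^\top b)$ over $b$, where $\rho_\tau(u)=u(\tau-1\{u<0\})$.
Put $\Delta=\hat\beta-\beta$ and $a_n=\sqrt{\log n/n}$.
For a bandwidth $h$, let $\tau_k=kh$.
The next lemma is a variant of the standard Bahadur representation~\cite{Koenker}.
We prove it in the Appendix because we need it uniformly over the model.

\begin{lemma}
\label{lem:qr}
Under B0 and B1, there is an event $G$ with $P(G^c)\le1/n$ on which $\sup_{\T'}\|\Delta\|\le Ca_n$.
Let $n^{-1/3}\le h\le c$, let $\xi_k=1_G\|\Delta(\tau_{k+1})-\Delta(\tau_k)\|/h$, and let $v_k$ be the diameter of $\gamma([\tau_{k-1},\tau_{k+2}])$.
For any set of $M$ indices $k$ with $\tau_k,\tau_{k+1}\in\T'$,
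\begin{align}
E\max_k\xi_k\le C\sqrt{\frac{\log(1+M)}{n}}\left(\frac1{\sqrt h}+\max_k\frac{v_k}{h}\right).
\end{align}
\end{lemma}

\section{Modal Regression Methods}
\label{sec:est}

The \textit{Ohta--Hara estimator} with the candidate set $h\mathbb Z\cap\T$ chooses $\hat\tau(x)$ to minimize
\begin{align}
\hat s(\tau_k|x)=\frac{x^\top\{\hat\beta(\tau_{k+1})-\hat\beta(\tau_{k-1})\}}{2h}
\end{align}
over $\tau_k\in\T$, and returns $x^\top\hat\beta(\hat\tau(x))$.

To benefit from $\alpha>2$, Algorithm~\ref{alg} interpolates the regression quantiles before differentiating them.
Recovering the coefficient curve from a few levels was proposed by Volgushev, Chao, and Cheng~\cite{VCC}, and suggested for modal regression in \cite[Section 6.1]{OH}.
Here $\psi$ is a fixed smooth function supported in $[-1,1]$ with $\sum_k\psi(\cdot-k)=1$.

\begin{algorithm}[h]
\caption{Interpolated Modal Regression}
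\label{alg}
\begin{algorithmic}
\REQUIRE Sample, test point $x$, bandwidth $h$
\STATE $P_k\leftarrow$ polynomial of degree at most $\nu$ interpolating $\hat\beta$ at $\tau_k,\dots,\tau_{k+\nu}$
\STATE $\tilde\beta(\tau)\leftarrow\sum_k\psi(\tau/h-k)P_k(\tau)$ for $\tau\in\T$
\STATE $\hat\tau(x)\leftarrow$ minimizer of $x^\top\tilde\beta'(\tau)$ over $\T$
\RETURN $x^\top\tilde\beta(\hat\tau(x))$
\end{algorithmic}
\end{algorithm}

In both methods, we take the smallest minimizer and clip the output $\hat m(x)$ to $[-L\sqrt p,L\sqrt p]$.
Both solve $O(1/h)$ quantile regressions.

\section{Theoretical Analyses}
\label{sec:theory}

This section states the results with short overviews of the arguments.
The complete proofs are in the Appendix.

\begin{assumption}
The class $\cP(\alpha,\lambda)$ consists of the models satisfying B0, B1, and the following conditions.
\begin{enumerate}[leftmargin=26pt]
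\item[\rm B2.] For each $x\in\X$, $s(\cdot|x)$ attains its infimum over $(0,1)$, and all minimizers lie in $\T$.
\item[\rm B3.] Separation: Eq.\ (\ref{eq:sep}) holds for all $\tau,\sigma\in\T$.
\item[\rm B4.] Smoothness: $\|\gamma\|_\alpha\le L$ on $\T^+$.
\end{enumerate}
\end{assumption}

Let $\tau_m(x)$ be the smallest minimizer of $s(\cdot|x)$, and let $m(x)=x^\top\beta(\tau_m(x))$.
Errors are measured at a test point $X$ independent of the sample.

Assumption B2 only excludes modes at extreme quantiles.
Assumption B4 with $\alpha=2$ corresponds to the bound on the third derivative of the quantile function in \cite{OH}, and $\alpha=3$ corresponds to \cite{OKH,ZKR}.
Assumption B3 says that no two quantile levels carry the same density for all covariate values.
It holds, for instance, if one coefficient $\beta_j$ is strongly convex.
As an example, let $u=\tau-1/2$ and
\[
s(\tau|x)=1+(u^2-1/64)^2-z_1u/100 .
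\]
Then B3 holds with $\lambda=1/100$, while the modal level jumps from $3/8$ to $5/8$ as $z_1$ crosses zero.

\subsection{Probability of a Near Tie}

For a compact set $\Gamma\subset\R^p$, let $S_\Gamma(x)=\min_{y\in\Gamma}x^\top y$.

\begin{lemma}[Tie Breaking]
\label{lem:tie}
Let $\Gamma,\Gamma'\subset\R^p$ be nonempty compact sets with $\dist(\Gamma,\Gamma')\ge14\sqrt p\,\eta>0$.
Suppose that
(i) $\Gamma$ is within Hausdorff distance $\eta$ of a polynomial arc of degree at most $\nu$, or
(ii) $p=2$ and both sets are path-connected.
Then, for all $\delta>0$,
\begin{align}
P\left(|S_\Gamma(X)-S_{\Gamma'}(X)|\le\delta\right)\le C\delta/\eta .
\end{align}
\end{lemma}

\paragraph{Proof Overview}
The convex hulls of the two sets may overlap, so no single direction need separate them.
In case (i), we cut the arc into nearly straight pieces.
A piece of length $l$ contributes at most $C\delta/l$, and the reciprocal lengths sum to at most $C/\eta$.
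Case (ii) uses the fact that disjoint planar paths cannot alternate along a convex boundary.

\subsection{Minimax Error Probability}

Let $h_n=n^{-1/(2\alpha+1)}$, and define
\begin{align}
\ell_0(t)&=\begin{cases}t,&p=2,\\ \min\{t,(\lambda t)^{1/\alpha}\},&p\ge3,\end{cases}
&\ell(t)&=\max\{h_n,\ell_0(t)\},\\
b(t)&=\left\{\frac{\log(2\ell(t)/h_n)}{n}\right\}^{1/(2\alpha+1)},
&\Psi(t)&=\min\left\{1,\frac{b(t)^\alpha}{\lambda\,t\,\ell(t)}\right\}.
\end{align}

\begin{theorem}[Error Probability]
\label{th:tail}
There are constants $\lambda_0,t_0>0$ such that, for all $\lambda\in(0,\lambda_0]$ and $t\in(0,t_0]$,
\begin{align}
\inf_{\hat m}\sup_{\cP(\alpha,\lambda)}P\left(|\hat m(X)-m(X)|>t\right)\asymp\Psi(t),
\end{align}
where the infimum is over all estimators.
Algorithm~\ref{alg} with $h=b(t)$ attains the upper bound.
For $\alpha=2$, so does the Ohta--Hara estimator.
\end{theorem}

\paragraph{Proof Overview}
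We divide $\T$ into about $1/\ell$ intervals.
On each of them, $s$ is estimated with error about $b^\alpha$.
An error larger than $t$ requires a near tie between one interval and a distant level, which has probability at most $Cb^\alpha/(\lambda t)$ by Lemma~\ref{lem:tie}.
The lower bound uses three examples: shallow convex valleys, narrow peaks hidden in flat stretches, and a double helix.
In the helix, two distant ranges of quantile levels take turns at being the mode, so the largest possible number of ties occurs.

\subsection{Minimax Risks}

Define $\mathcal R_q=\inf_{\hat m}\sup_{\cP(\alpha,\lambda)}E|\hat m(X)-m(X)|^q$.
Recall that $\delta_n=(\log n/n)^{\alpha/(2\alpha+1)}$.

\begin{theorem}[Mean Square Error and Consistency]
\label{th:mse}
If $p\ge3$, then for all $\lambda\in(0,\lambda_0]$,
\begin{align}
\mathcal R_2\asymp\min\left\{1,\frac{\delta_n}{\lambda^{1+1/\alpha}}\right\}.
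\end{align}
For a sequence $\lambda_n\in(0,\lambda_0]$, an estimator with $\hat m(X)-m(X)\to0$ in probability, uniformly over $\cP(\alpha,\lambda_n)$, exists if and only if
\begin{align}
\lambda_n/\delta_n\to\infty\quad(p=2),\qquad
\lambda_n/\delta_n^{\alpha/(\alpha+1)}\to\infty\quad(p\ge3).
\end{align}
\end{theorem}

\begin{theorem}[All Moments]
\label{th:mom}
Fix $p\ge2$, $q>0$, and $\lambda\in(0,\lambda_0]$.
With constants that may also depend on $q$ and $\lambda$,
\begin{align}
\mathcal R_q\asymp
\begin{cases}
n^{-q(\alpha-1)/(2\alpha+1)},&0<q\le1,\\
n^{-(\alpha-2+q)/(2\alpha+1)},&1\le q<2,\\
(\log n/n)^{\alpha/(2\alpha+1)},&q\ge2 .
\end{cases}
\end{align}
\end{theorem}

In both theorems, the upper bounds are attained by Algorithm~\ref{alg} and, for $\alpha=2$, by the Ohta--Hara estimator.
The bandwidth is $h_n$ for $q<2$ and $\delta_n^{1/\alpha}$ otherwise.
It does not depend on $\lambda$.

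\paragraph{Proof Overview}
The lower bounds follow from Theorem~\ref{th:tail} at $t=h_n^{\alpha-1}$, $h_n$, and $t_0$.
Integrating the tail bounds would lose a logarithm at $q=1$ and $q=2$.
We avoid this loss by using that, on a short interval of levels, the minimizer moves monotonically along a suitable direction in the covariate space.

\section{Comparisons with Existing Error Rates}
\label{sec:compare}

The following results assume a three times differentiable conditional density, that is, $\alpha=3$, together with standard regularity conditions.

\begin{result}[Ota, Kato, and Hara~\cite{OKH}]
\label{res:okh}
Suppose that the mode at $x$ is unique and $f''(m(x)|x)<0$.
If $nh^5\to\infty$ and $nh^8\to0$, the difference-quotient estimator minimized over a continuum of levels converges at the rate $(nh^2)^{-1/3}$, which can be made close to $n^{-1/4}$.
\end{result}

\begin{result}[Zhang, Kato, and Ruppert~\cite{ZKR}]
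\label{res:zkr}
Suppose that the mode is unique and $f''(m(x)|x)\le-c$ on a compact set $\X_0$.
Then a smoothed estimator attains the rate $n^{-2/7}$ pointwise and $(\log n/n)^{2/7}$ uniformly on $\X_0$.
\end{result}

Result~\ref{res:okh} supersedes the rate near $n^{-1/3}$ announced in \cite{OH}.
The pointwise rate in Result~\ref{res:zkr} matches the classical lower bound~\cite{Romano}.

First, Theorem~\ref{th:mom} shows that, under B3, the rate $n^{-2/7}$ holds in mean absolute error over the whole covariate space, with no uniqueness or curvature condition.
Second, the corresponding rate $n^{-4/7}$ for the mean square error is unattainable.
The exact rate is $(\log n/n)^{3/7}$, and no finite smoothness brings it down to $n^{-1/2}$.
Third, for $\alpha=2$, the Ohta--Hara estimator has mean absolute error $n^{-1/5}$ and mean square error $(\log n/n)^{2/5}$, and no method improves either rate.

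The two kinds of assumptions are not nested.
A location--scale model with a sharp peak is covered by Result~\ref{res:zkr} but violates B3.
Our guarantees are also averages over the test point, as they must be when $m$ can jump.

\section{Some Extensions}
\label{sec:ext}

\subsection{Unimodal Densities without Smoothness}

Let $\mathcal U(\lambda)$ consist of the models satisfying B0--B3 in which each $s(\cdot|x)$ is nonincreasing to the left of $\tau_m(x)$ and nondecreasing to its right.
No modulus of continuity is imposed.

\begin{theorem}[Unimodal Densities]
\label{th:uni}
For all $p\ge2$, $\lambda\in(0,\lambda_0]$, and $t\in(0,t_0]$,
\begin{align}
\inf_{\hat m}\sup_{\mathcal U(\lambda)}P\left(|\hat m(X)-m(X)|>t\right)\asymp\min\left\{1,\frac1{\lambda\sqrt{nt^5}}\right\}.
\end{align}
The Ohta--Hara estimator with $h=t/(8L)$ attains the upper bound.
The lower bound already holds on $\mathcal U(\lambda)\cap\cP(2,\lambda)$.
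\end{theorem}

Thus, for fixed $\lambda$, unimodality alone gives the accuracy $n^{-1/5}$, and two bounded derivatives add nothing to it.

\subsection{Genericity of Separation}

\begin{proposition}
\label{pr:gen}
Let $p\ge3$, let $\beta$ satisfy B4, and let $\lambda\le1$.
The set of $v\in\R^p$ for which $\beta(\tau)+\tau^2v/2$ violates B3 has Lebesgue measure at most $C\lambda^{p-2}$.
\end{proposition}

Moreover, changing $\gamma'$ uniformly by at most $\lambda/2$ preserves B3 with the constant $\lambda/2$.
Hence, for $p\ge3$, B3 holds with some $\lambda>0$ on an open dense set of $\alpha$-H\"older curves $\gamma$.

\section{Conclusion}
\label{sec:conc}

In a linear quantile model, a generic separation condition can replace the uniqueness and curvature conditions of modal regression.
We obtained the resulting minimax rates and the exact amount of separation needed for consistency.
The rates are the same for every fixed $p\ge3$.
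We have not determined the dependence of the constants on $p$, and we have not studied adaptation to $\alpha$.

\begin{thebibliography}{99}
\small
\bibitem{AQZ} E.~Arias-Castro, W.~Qiao, and L.~Zheng. Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. arXiv:2104.07870, 2021.
\bibitem{BV} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.}, 35, 2006.
\bibitem{BFS} A.~Belloni, E.~X. Fang, and S.~Shen. Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348, 2024.
\bibitem{BBL} S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 9, 2005.
\bibitem{CCM} F.~Chazal, D.~Cohen-Steiner, and Q.~M\'erigot. Boundary measures for geometric inference. \emph{Found. Comput. Math.}, 10, 2010.
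\bibitem{CGTW} Y.-C. Chen, C.~R. Genovese, R.~J. Tibshirani, and L.~Wasserman. Nonparametric modal regression. \emph{Ann. Statist.}, 44, 2016.
\bibitem{Cox} G.~Cox. Almost sure uniqueness of a global minimum without convexity. \emph{Ann. Statist.}, 48, 2020.
\bibitem{DL} D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 19, 1991.
\bibitem{FH} E.~S. Finn and E.~Horta. Convolution mode regression. arXiv:2412.05736, 2024.
\bibitem{KS} G.~C.~R. Kemp and J.~M.~C. Santos Silva. Regression towards the mode. \emph{J. Econometrics}, 170, 2012.
\bibitem{Koenker} R.~Koenker. \emph{Quantile Regression}. Cambridge University Press, 2005.
\bibitem{MVV} K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7, 1987.
\bibitem{OH} H.~Ohta and S.~Hara. On estimation of conditional modes using multiple quantile regressions. arXiv:1712.08754, 2017.
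\bibitem{OKH} H.~Ota, K.~Kato, and S.~Hara. Quantile regression approach to conditional mode estimation. \emph{Electron. J. Stat.}, 13:3120--3160, 2019.
\bibitem{Romano} J.~P. Romano. On weak convergence and optimality of kernel density estimates of the mode. \emph{Ann. Statist.}, 16, 1988.
\bibitem{Topkis} D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.}, 26, 1978.
\bibitem{VCC} S.~Volgushev, S.-K. Chao, and G.~Cheng. Distributed inference for quantile regression processes. \emph{Ann. Statist.}, 47, 2019.
\bibitem{Weidl} T.~Weidl. On the Lieb--Thirring constants $L_{\gamma,1}$ for $\gamma\ge1/2$. \emph{Comm. Math. Phys.}, 178, 1996.
\bibitem{YL} W.~Yao and L.~Li. A new regression model: modal linear regression. \emph{Scand. J. Stat.}, 41, 2014.
\bibitem{Yomdin} Y.~Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.}, 264, 1983.
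\bibitem{ZKR} T.~Zhang, K.~Kato, and D.~Ruppert. Bootstrap inference for quantile-based modal regression. \emph{J. Amer. Statist. Assoc.}, 118, 2023.
\end{thebibliography}

\appendix
\section*{Appendix}
\section{Proofs}

Let $\tilde X=WX$, where $W$ is uniform on $[1,2]$ and independent of everything else.
Then $\tilde X$ has a bounded density with bounded support in $\R^p$.
Replacing $X$ by $\tilde X$ preserves minimizers and at most doubles differences of linear functions.
It therefore suffices to bound Lebesgue integrals over a fixed ball.
In particular,
\begin{align}
P(|X^\top v|\le\delta)\le C\delta/\|v\|\qquad(v\ne0).
\label{eq:slab}
\end{align}
We write $\Ex(\sigma|x)=s(\sigma|x)-s(\tau_m(x)|x)\ge0$ for the excess of a level $\sigma$.

\subsection*{Proof of Lemma~\ref{lem:qr}}

\begin{proof}
The relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}, together with Sauer's lemma, give an event $G$ with $P(G^c)\le1/n$ on which
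\[
|P_n(B)-P(B)|\le C\{a_n\sqrt{P(B)}+a_n^2\}
\]
for every intersection $B$ of at most three half-spaces.
Here $P_n$ is the empirical measure.

Let $H(b)=E[X1\{Y\le X^\top b\}]$, let $H_n$ be its empirical version, and let $\bar X$ be the sample mean.
Write each coordinate $z$ of $X$ as $\int_0^1(1\{z>u\}-1\{z<-u\})\,du$.
On $G$, we obtain $\|\bar X-EX\|+\sup_b\|H_n(b)-H(b)\|\le Ca_n$ and
\begin{align}
\|(H_n-H)(b)-(H_n-H)(b')\|\le C\{a_n\sqrt{\pi(b,b')}+a_n^2\},
\label{eq:equi}
\end{align}
where $\pi(b,b')$ is the probability that $Y$ lies between $X^\top b$ and $X^\top b'$.

Almost surely, no regression hyperplane contains more than $p$ observations.
The subgradient condition thus gives $\|H_n(\hat\beta(\tau))-\tau\bar X\|\le C/n$.
Since $H(\beta(\tau))=\tau EX$, we have $\|H(\hat\beta(\tau))-H(\beta(\tau))\|\le Ca_n$ on $G$.

The map $H$ is monotone.
For $\tau\in\T'$ and $\|b-\beta(\tau)\|\le c$, B1 shows that its derivative $E[f(X^\top b|X)XX^\top]$ has eigenvalues in $[c,C]$.
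Hence $\|H(b)-H(\beta(\tau))\|\ge c\min\{\|b-\beta(\tau)\|,1\}$ for all $b$, and $\|\Delta(\tau)\|\le Ca_n$ follows.

Now $\pi(\hat\beta(\tau),\beta(\tau))\le Ca_n$, and Eq.\ (\ref{eq:equi}) yields
\[
J(\tau)\Delta(\tau)=A(\tau)+O(a_n^{3/2}),\qquad
A(\tau)=\frac1n\sum_iX_i(\tau-1\{U_i\le\tau\}).
\]
Here the $U_i=F(Y_i|X_i)$ are uniform and independent of the $X_i$, and $J(\tau)$ is the average of the derivative of $H$ between $\beta(\tau)$ and $\hat\beta(\tau)$.
The densities in $J(\tau)$ are evaluated at levels within $Ca_n\le h$ of $\tau$.
Thus $\|J(\tau_{k+1})-J(\tau_k)\|\le Cv_k$, and
\[
h\xi_k\le C\{\|A(\tau_{k+1})-A(\tau_k)\|+v_k\|A(\tau_k)\|+a_n^{3/2}\}.
\]
The two averages on the right have bounded centered summands, with variances at most $Ch$ and $C$, respectively.
Bernstein's inequality and a union bound complete the proof, because $\log(1+M)\le nh$ and $a_n^{3/2}\le C\sqrt{h/n}$.
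\end{proof}

\subsection*{Proof of Lemma~\ref{lem:tie}}

The partition below balances length against mass, a device also used in spectral estimates~\cite{Weidl}.

\begin{proof}
\textit{Case (i).}
Parametrize the arc by arc length as $\pi:[0,\Lambda]\to\R^p$.
Each coordinate of the unit tangent of a polynomial arc is bounded and has at most $C$ intervals of monotonicity.
Hence $\pi'$ has total variation at most $C$.
Let $\mu$ be its variation measure plus unit masses at $0$ and $\Lambda$.

Consider the dyadic intervals $J=2^j\eta[k,k+1)$ with $j\ge0$.
For $j\ge1$, call $J$ \textit{heavy} if $|J|\mu(J)>\eta$, and \textit{bad} if $J$ or one of its two neighbors of the same length is heavy.
Intervals with $j=0$ are neither heavy nor bad.
Let $\mathcal J$ consist of the intervals that meet $[0,\Lambda]$, are not bad, and have a bad parent.
They cover $[0,\Lambda]$, since $[0,2^j\eta)$ is heavy for all $j\ge1$.
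Every heavy interval contains a minimal heavy interval, and the minimal ones are disjoint.
Therefore
\begin{align}
\sum_{J\in\mathcal J}\frac1{|J|}
\le\sum_{\rm bad}\frac4{|J|}
\le\sum_{\rm heavy}\frac{12}{|J|}
\le\sum_{\rm minimal\ heavy}\frac{24}{|J|}
\le\frac{24\mu(\R)}{\eta}.
\label{eq:whitney}
\end{align}

For $J\in\mathcal J$, let $\Gamma_J$ be the set of points of $\Gamma$ within distance $\eta$ of $\pi(\bar J\cap[0,\Lambda])$.
These sets cover $\Gamma$.
We claim that, for some origin and orthonormal basis $e_1,\dots,e_p$,
\begin{enumerate}
\item[(a)] every point of $\Gamma_J$ is within $6\eta$ of $\{ue_1:|u|\le|J|/2\}$;
\item[(b)] every point of $\{ue_1:|u|\le3|J|/2\}$ is within $6\eta$ of $\Gamma$.
\end{enumerate}
If $|J|=\eta$, any basis and any origin in $\pi(J\cap[0,\Lambda])$ will do.
Otherwise, the union $3J$ of $J$ and its neighbors contains neither $0$ nor $\Lambda$, and $\mu(3J)\le3\eta/|J|$.
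Let $u_0$ be the midpoint of $J$, and take the origin $\pi(u_0)$ and $e_1=\pi'(u_0+)$.
Then $\|\pi(u_0+u)-ue_1\|\le9\eta/2$ for $|u|\le3|J|/2$, which proves the claim.
A change of origin does not affect differences such as $S_\Gamma-S_{\Gamma'}$.

By (b), the box
\[
\{|y_1|\le3|J|/2+6\eta,\ |y_i|\le7\eta\ (i\ge2)\}
\]
lies within $13\sqrt p\,\eta$ of $\Gamma$, so it misses $\Gamma'$.
Cover $\Gamma'$ by its nonempty intersections $\Gamma'_{i,\pm}$ with the $2p$ closed half-spaces beyond the faces of the box.
By (a), the $i$th coordinate separates $\Gamma'_{i,\pm}$ from $\Gamma_J$ with a gap of at least $|J|$ if $i=1$, and at least $\eta$ if $i\ge2$.
Along any line parallel to $e_i$, the function $S_{\Gamma_J}-S_{\Gamma'_{i,\pm}}$ is thus monotone, with slope at least this gap in absolute value.

Suppose that $\|v\|\le C$ and $|S_\Gamma(v)-S_{\Gamma'}(v)|\le2\delta$.
Choose $\Gamma_J$ and $\Gamma'_{i,\pm}$ containing the two minimizers, so that $|S_{\Gamma_J}(v)-S_{\Gamma'_{i,\pm}}(v)|\le2\delta$.
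By (a) and (b),
\[
-\tfrac12|J||v_1|-6\eta\|v\|\le S_\Gamma(v)\le-\tfrac32|J||v_1|+6\eta\|v\| ,
\]
and hence $|v_1|\le C\eta/|J|$.
By Fubini's theorem, the vectors $v$ with a given $(J,i,\pm)$ occupy a volume of at most $C\delta/|J|$ if $i=1$, and at most $C(\delta/\eta)(\eta/|J|)$ if $i\ge2$.
Summing with Eq.\ (\ref{eq:whitney}) proves case (i).

\textit{Case (ii).}
We may assume $\delta\le\eta$.
Let $g(z)=S_\Gamma(1,z)-S_{\Gamma'}(1,z)$ for $z\in(-1,1)$.
Outside a countable set, both concave functions are differentiable, and then $g(z)=D_0+zD_1$ and $g'(z)=D_1$ for some $(D_0,D_1)\in\Gamma-\Gamma'$.
If also $|g(z)|\le\delta$, then $14\eta\le\delta+2|D_1|$, so $|g'(z)|\ge\eta$.

For $|a|\le\delta$, the sets $\Gamma-(a,0)$ and $\Gamma'$ are disjoint.
Suppose that $g-a$ had alternating strict signs at $z_1<z_2<z_3<z_4$.
The corresponding minimizers over the union of the two sets would lie, in this order, on the boundary of its convex hull, and would belong alternately to the two sets.
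A path joining the first to the third inside the hull must meet a path joining the second to the fourth, which is a contradiction.

Thus $g=a$ has at most two solutions for all but countably many $a\in[-\delta,\delta]$.
The area formula gives $\int_{\{|g|\le\delta\}}|g'|\le4\delta$, so $\{|g|\le\delta\}$ has length at most $4\delta/\eta$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:tail}: Upper Bound}

\begin{proof}
\textit{Step 1: near ties.}
For $t\in(0,1]$, divide $\T$ into a family $\mathcal I(t)$ of at most $C/\ell_0(t)$ closed intervals of length at most $c\ell_0(t)$, with $c$ small.
For $I\in\mathcal I(t)$, let $B_I(\delta)$ be the set of $x$ for which some $\sigma\in I$ and $\sigma'\in\T$ with $|\sigma-\sigma'|\ge t$ both have excess at most $\delta$.

The level $\sigma'$ lies in one of the at most two intervals $I'$ that make up $\{\tau\in\T:\dist(\tau,I)\ge t/2\}$.
By B3, $\gamma(I)$ and $\gamma(I')$ are at distance at least $14\sqrt p\,\eta$, where $\eta=\lambda t/(28\sqrt p)$.
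For $p\ge3$, we approximate $\gamma$ on $I$ by its Taylor polynomial, as in quantitative Sard theory~\cite{Yomdin}.
The error is at most $C|I|^\alpha\le\eta$.
Lemma~\ref{lem:tie} therefore applies for every $p\ge2$, and gives
\begin{align}
P(X\in B_I(\delta))\le C\delta/(\lambda t).
\label{eq:B}
\end{align}

\textit{Step 2: estimation error.}
For an interval $I\subset\T$, let
\[
N_I=h^\alpha+\max\{\xi_k:\dist(\tau_k,I)\le(\nu+3)h\}.
\]
Since $v_k\le Ch$, Lemma~\ref{lem:qr} gives
\begin{align}
EN_I\le C\left\{h^\alpha+\sqrt{\log(2+|I|/h)/(nh)}\right\}.
\label{eq:N}
\end{align}

We work on $G$.
Fix $\tau\in\T$ within $2h$ of $I$.
Let $P$ be the Taylor polynomial of $\beta$ at $\tau$ of degree $\nu$, plus the value of $\Delta$ at the nearest grid point.
Then $\|\hat\beta-P\|\le ChN_I$ at all grid points that enter $\tilde\beta$ near $\tau$.
The interpolation in Algorithm~\ref{alg} is linear and reproduces $P$, and each differentiation costs a factor $C/h$.
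Hence
\begin{align}
\|\tilde\beta'(\tau)-\gamma(\tau)\|\le CN_I,\qquad
\|\tilde\beta''(\tau)-\gamma'(\tau)\|\le CN_I/h .
\label{eq:interp}
\end{align}
The same argument without differentiation gives
\begin{align}
|\hat m(x)-m(x)|\le L|\hat\tau(x)-\tau_m(x)|+C(h^{\alpha+1}+a_n).
\label{eq:convert}
\end{align}
If $\tau_m(x)\in I$ and $\hat\tau(x)\in I'$, the definition of $\hat\tau$ and Eq.\ (\ref{eq:interp}) imply
\begin{align}
\Ex(\hat\tau(x)|x)\le C\max\{N_I,N_{I'}\}.
\label{eq:basic}
\end{align}

For $\alpha=2$, Eqs.\ (\ref{eq:convert}) and (\ref{eq:basic}) also hold for the Ohta--Hara estimator.
Indeed, $|\hat s(\tau_k|x)-s(\tau_k|x)|\le C(h^2+\xi_{k-1}+\xi_k)$.
Moreover, $s'(\tau_m(x)|x)=0$ by B2, so the candidate nearest to $\tau_m(x)$ has excess at most $Ch^2$.

\textit{Step 3: tail bounds.}
Let $D=1_G|\hat\tau(X)-\tau_m(X)|$.
If $D>t$, then Eq.\ (\ref{eq:basic}) shows that $X\in B_I(CN_I)$, where $I\in\mathcal I(t)$ is the one of the two intervals with the larger $N_I$.
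We apply Eq.\ (\ref{eq:B}) conditionally on the sample and sum over $I$.
This gives
\begin{align}
P(D>t)\le\frac{C}{\lambda t\ell_0(t)}\left\{h^\alpha+\sqrt{\frac{\log(2+\ell_0(t)/h)}{nh}}\right\}.
\label{eq:far}
\end{align}
For Algorithm~\ref{alg}, suppose that $t\le h$ and $t<D\le2t$.
The second bound in Eq.\ (\ref{eq:interp}) then gives $X\in B_I(CtN_I/h)$ for the interval $I$ containing $\tau_m(X)$.
Thus
\begin{align}
P(t<D\le2t)\le\frac{C\{h^\alpha+(nh)^{-1/2}\}}{\lambda h\ell_0(t)}.
\label{eq:near}
\end{align}

\textit{Step 4: conclusion.}
We may assume $\Psi(t)<1$.
Since $\ell(t)\le\max\{t,h_n\}\le1/2$, this implies $\lambda t\ge h_n^\alpha$ and $t\ge h_n^{\alpha-1}/2$.
Take $h=b(t)$.
The last term of Eq.\ (\ref{eq:convert}) is at most $t/2$, and $P(G^c)\le C\Psi(t)$.
It remains to bound $P(D>t_1)$ for $t_1=t/(2L)$.

If $t\ge h_n$, then $\ell(t)=\ell_0(t)\asymp\ell_0(t_1)$, and Eq.\ (\ref{eq:far}) gives $C\Psi(t)$.
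If $t<h_n$, then $h_n/2\le h\le h_n$, and $\ell_0(t')\asymp t'$ for $t'\in[t_1,h]$.
We sum Eq.\ (\ref{eq:near}) over $t'=2^jt_1\le h$ and add Eq.\ (\ref{eq:far}) at $h$.
The result is $Ch_n^{\alpha-1}/(\lambda t)\le C\Psi(t)$.
For $\alpha=2$, we have $\Psi(t)\ge c$ in this last case, so the Ohta--Hara estimator needs only Eq.\ (\ref{eq:far}).
\end{proof}

\subsection*{Proof of Theorem~\ref{th:tail}: Lower Bound}

We combine Assouad's averaging argument with the usual $\chi^2$ bound for a mixture.
Write $u=\tau-1/2$, and specify each model by $\gamma$ and $\beta(0)=0$.
Fix a smooth function $\phi$ supported in $(0,1)$ with
\[
\textstyle\int\phi=0,\qquad|\phi|\le1,\qquad\min\phi=-1,\qquad\phi'\le-1\text{ on }[1/3,2/3].
\]

Let $\gamma^0$ be a curve that vanishes beyond its third coordinate and satisfies
\begin{align}
\|\gamma^0-(1,0,\dots,0)\|_\alpha\le1/10\quad\text{on }[0,1].
\label{eq:base}
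\end{align}
To each index $k$ in a finite set, assign $M$ intervals of length $b$, called slots.
All slots have disjoint interiors.
For $\theta=(\theta_k)$ with $\theta_k\in\{0,\dots,M\}$, define $\gamma^\theta$ as follows.
For each $k$ with $\theta_k\ne0$, add $\delta\phi((u-u_0)/b)$ to the first coordinate of $\gamma^0$, where $[u_0,u_0+b]$ is slot number $\theta_k$ of index $k$.

\begin{lemma}
\label{lem:assouad}
There is a constant $c_0>0$ with the following property.
Suppose that
\begin{align}
\delta\le c_0b^\alpha,\qquad n\delta^2b\le c_0\log(1+M),\qquad\delta b<t .
\label{eq:budget}
\end{align}
Then every $\gamma^\theta$ satisfies B0, B1, and B4.
Suppose further that there are disjoint sets $D_k\subset\X$ such that, for $x\in D_k$, changing $\theta_k$ from zero to any other value moves $\tau_m(x)$ by at least $6t$, whatever the other coordinates of $\theta$ are.
Then every estimator satisfies
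\[
\max_\theta P_\theta(|\hat m(X)-m(X)|>t)\ge\frac14\sum_kP(X\in D_k).
\]
\end{lemma}

\begin{proof}
The perturbation has H\"older norm at most $C\delta b^{-\alpha}\le1/10$.
Thus $1/2\le s\le3/2$, and B0, B1, and B4 hold.

Fix $k$ and the other coordinates of $\theta$, and let $P_j$ be the model with $\theta_k=j$.
Since $\int\phi=0$, the quantile functions of $P_j$ and $P_0$ agree outside slot $j$, and they differ by at most $\delta b$ inside it.
The conditional distribution functions therefore differ by at most $2\delta b$.
As $f=1/s$ and $s$ is Lipschitz, $|dP_j/dP_0-1|\le C\delta$.
This difference vanishes unless the $P_0$-level of $Y$ lies in slot $j$.
These events have probability $b$ and are almost surely disjoint for different $j$.
Hence $\bar P=M^{-1}\sum_{j\ge1}P_j^{\otimes n}$ satisfies
\[
\chi^2(\bar P,P_0^{\otimes n})\le M^{-1}\{(1+C\delta^2b)^n-1\}\le1,
\]
and the total variation distance is at most $1/2$.

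For $x\in D_k$, the modes satisfy $|m_j(x)-m_0(x)|\ge3t-\delta b>2t$.
With $A=\{|\hat m(x)-m_0(x)|>t\}$, the estimator errs by more than $t$ on $A$ under $P_0$, and on $A^c$ under each $P_j$.
Also $P_0^{\otimes n}(A)+\bar P(A^c)\ge1/2$.
Now draw the $\theta_k$ independently, equal to zero with probability $1/2$ and uniform otherwise.
Averaging over $\theta$ and $x$ proves the lemma.
\end{proof}

\begin{proof}[Proof of the lower bound]
Fix a smooth convex function $V\ge0$ with $V=0$ on $[-1/8,1/8]$ and $V(w)\ge1+|w|$ for $|w|\ge1/5$.
For $\rho\in(0,1]$, let $a(w)=\rho w^2/2+V(w)$.
All our base curves have the form
\begin{align}
\gamma^0=\bigl(1+Ra(w)+\eta r\omega_1(w/d),\ -Rw,\ \eta r\omega_2(w/d),\ 0,\dots,0\bigr),
\label{eq:helix}
\end{align}
where $w=u+Tr(u)$ and $|r|\le1$.
The function $\omega=(\omega_1,\omega_2)$ is smooth and $20$-periodic, with $|\omega_1|+|\omega_2|=1$, $\omega=(-1,0)$ on $[0,1]$, and $\omega=(1,0)$ on $[7,8]$.
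It travels around a square and rests at the corners.

The \textit{straight} curve is the case $\eta=T=0$ and $R=\lambda$.
It is defined for every $p\ge2$, and it satisfies Eq.\ (\ref{eq:base}) if $\lambda_0$ is small.
Its second coordinate gives B3 for all $\theta$.

In every example below, $T\le1/20$ and $\eta+\delta<R/2$ once $t_0$ is small.
This gives B2.
Indeed, the term $R\{a(w)-z_1w\}$ of $s$ is at least $R$ when $|u|\ge1/4$, and it is zero where $w=0$.
The other nonconstant terms total at most $\eta+\delta$ in absolute value.

\paragraph{Shallow valleys.}
Use the straight curve, and set
\[
b=K\max\{t,h_n\},\qquad
\rho=c\min\left\{1,\frac1{\lambda t\sqrt{nb^3}}\right\},\qquad
\delta=7\lambda\rho tb,
\]
where $K=\max\{36,14\|\phi''\|_\infty\}$.
Take $M=1$, the slots $[kb,(k+1)b]\subset[0,1/8]$, and
\[
D_k=\{x:z_1/\rho\in[(k+1/3)b,(k+1/2)b]\}.
\]
Since $\delta\le7c(nb)^{-1/2}\le7cb^\alpha$, Eq.\ (\ref{eq:budget}) holds for small $c$.
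Every $s(\cdot|x)$ is strictly convex, because $s''\ge\lambda\rho-\delta\|\phi''\|_\infty/b^2\ge\lambda\rho/2$.

Let $x\in D_k$.
If $\theta_k=0$, the minimizer is $u^*=z_1/\rho$.
If $\theta_k=1$, the derivative of $s$ at $u^*+6t$ is at most $6\lambda\rho t-\delta/b<0$, so the minimizer exceeds $u^*+6t$.
Since $\sum_kP(X\in D_k)\asymp\rho$, Lemma~\ref{lem:assouad} gives the lower bound
\begin{align}
c\min\left\{1,\frac{1}{\lambda t\sqrt{n\max\{t,h_n\}^3}}\right\}
\quad\text{on }\mathcal U(\lambda)\cap\cP(\alpha,\lambda).
\label{eq:convexlb}
\end{align}
For $t\le h_n$, this is of order $\Psi(t)$.

From now on, let $t>h_n$ and $\ell=\ell(t)$, so that $h_n\le\ell\le t$.
Let $K_1>1$ be a large constant chosen below.
If $K_1\ell>t$, we use the straight curve with $d=t$.
This always happens for $p=2$.
Otherwise $p\ge3$ and $\ell^\alpha\ge\lambda t$, and we use the following curve.

\paragraph{The double helix.}
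Fix a smooth $4$-periodic function $r_0$ with $|r_0|\le1$, $r_0=1$ on $[-3/2,-1/2]$, and $r_0=-1$ on $[1/2,3/2]$.
In Eq.\ (\ref{eq:helix}), set
\[
T=100t,\quad r(u)=r_0(u/T),\quad d=K_1\ell\le t,\quad\eta=C_1\lambda t,\quad R=\eta/d .
\]
For an integer $i$, each $w$ with $|w-4iT|\le T/2$ is attained at $u=w-T$, where $r=1$, and at $u=w+T$, where $r=-1$.
These are the two strands.

We first check separation.
Let $\partial$ denote the difference between the values at two given levels, and let $D=\|\partial\gamma^0\|$.
The second coordinate gives $R|\partial w|\le D$.
Hence $R|\partial a|\le CD$ and $\eta\|\partial\omega\|\le C\eta|\partial w|/d\le CD$.
The first and third coordinates then give $\eta\|\partial(r\omega)\|\le CD$.
Since $\|\omega\|\ge1/\sqrt2$, we get $\eta|\partial r|\le CD$.
Therefore
\[
|\partial u|\le|\partial w|+T|\partial r|\le C_0Dt/\eta,
\]
where $C_0\ge1$ depends only on $V$ and $\omega$.
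With $C_1=2C_0$, we obtain
\begin{align}
\|\partial\gamma^0\|\ge2\lambda|\partial u|,\qquad R\ge\lambda .
\label{eq:helixsep}
\end{align}

We next check smoothness.
For $1\le j\le\nu$, the $j$th derivatives of $r$ and $w/d$ are $O(d^{-j})$, and those of $w$ and $a(w)$ are $O(d^{1-j})$.
Thus the $j$th derivative of $\gamma^0$ is $O(\eta d^{-j})$, and $\gamma^0-(1,0,\dots,0)$ is $O(\eta/d)$.
The norm in Eq.\ (\ref{eq:base}) is therefore at most $C\eta d^{-\alpha}\le CC_1K_1^{-\alpha}$, with $C$ independent of $K_1$.
We choose $K_1$ so that this is at most $1/10$.

\paragraph{Hidden peaks.}
We now treat both curves together.
Use the integers $k$ for which $d[20k,20k+8]\subset[0,1/8]$.
For the helix, require also that this interval lies in $[4iT-T/4,4iT+T/4]$ for some $i$.
There are at least $c/d$ such integers; for the helix, this follows from $T\ge100d$.
Define
\[
I_k=T+d[20k+7,20k+8],\qquad
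D_k=\{x:z_1/\rho\in d[20k,20k+1]\}.
\]
Then $\sum_kP(X\in D_k)\asymp\rho$.
Split each interval $I_k$ of values of $u$ into $M=\lceil d/b(t)\rceil$ equal slots, and set
\[
\rho=c_1\Psi(t),\qquad\delta=33R\rho d^2 .
\]

Let $y=\ell/h_n\ge1$.
We have $b(t)\le h_n\sqrt y\le d$, so the slot length $b$ lies in $[b(t)/2,b(t)]$.
Also $M\ge\sqrt y$, and hence $\log(2y)\le3\log(1+M)$.
For both curves, $Rd^2\le C\lambda t\ell$, so that $\delta\le Cc_1\min\{b(t)^\alpha,\lambda t\}$.
Since $nb(t)^{2\alpha+1}=\log(2y)$, Eq.\ (\ref{eq:budget}) holds for small $c_1$, and $\delta\le\lambda t$.

The perturbed helix still satisfies B3.
Only pairs with a level in some $I_k$ need checking.
If $|\partial u|\le T/4$, then $r=-1$ at both levels, and the second coordinate changes by $R|\partial u|\ge\lambda|\partial u|$.
If $|\partial u|>T/4$, then Eq.\ (\ref{eq:helixsep}) gives $\|\partial\gamma^\theta\|\ge2\lambda|\partial u|-2\delta\ge\lambda|\partial u|$.

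Finally, let $x\in D_k$ and $w^*=z_1/\rho$.
Up to a term independent of $u$, $x^\top\gamma^0$ equals
\begin{align}
\frac{R\rho}2(w-w^*)^2+RV(w)+\eta\{1+r(\omega_1+z_2\omega_2)\},
\label{eq:three}
\end{align}
where the last term is absent for the straight curve.
All terms are nonnegative, and their sum vanishes exactly at $u^*=w^*-T$, which lies in no slot.
On $I_k$, the last two terms vanish and the first is at most $32R\rho d^2<\delta$.
On every other $I_{k'}$, we have $|w-w^*|\ge12d$, so the sum is at least $72R\rho d^2>\delta$.

Consequently, the minimizer is $u^*$ if $\theta_k=0$.
If $\theta_k\ne0$, the perturbed version of Eq.\ (\ref{eq:three}) takes negative values on $I_k$ and nowhere else, so the minimizer lies in $I_k$.
As $\dist(u^*,I_k)\ge2T+6d\ge6t$, Lemma~\ref{lem:assouad} gives the lower bound $c\Psi(t)$.
\end{proof}

\subsection*{Proofs of Theorems~\ref{th:mse} and \ref{th:mom}}

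We first control small errors.
Part (b) of the next lemma uses monotone comparative statics~\cite{Topkis}.

\begin{lemma}
\label{lem:local}
Let $I\subset\T$ be a closed interval with $|I|\le\lambda/(2L)$, and let $\sigma:\X\to\T$ be measurable.
Put $D_I=|\sigma(X)-\tau_m(X)|\,1\{\sigma(X),\tau_m(X)\in I\}$.
\begin{enumerate}
\item[\rm(a)] If $\Ex(\sigma(x)|x)\le\delta$ for all $x$, then $ED_I^2\le C\delta|I|/\lambda$.
\item[\rm(b)] If each $\sigma(x)$ minimizes $s(\cdot|x)+g_x$ over $\T$, where $g_x$ is $\zeta$-Lipschitz on $I$ with $\zeta>0$, then $ED_I\le C\zeta|I|/\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
By B3 and B4, $\|\gamma'\|\ge\lambda$ on $\T$ and $\gamma'$ is $L$-Lipschitz.
Hence some unit vector $v$ satisfies $v^\top\gamma'\ge\lambda/2$ on $I$.
For $y\in\R^p$, let $\tau_I(y)$ be the smallest minimizer of $y^\top\gamma$ on $I$.
When $\tau_m(X)\in I$, it equals $\tau_I(\tilde X)$.
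It suffices to bound the integrals of $D_I^2$ and $D_I$ along each line $y=y_0+uv$, regarding $D_I$ as a function of $\tilde X$ that vanishes outside its support.

(a) For $\tau\in I$, let
\[
\Phi_\tau(u)=\min_{I\cap[\tau,1]}y^\top\gamma-\min_Iy^\top\gamma\ge0 .
\]
For almost every $u$, each minimum has derivative $v^\top\gamma$ evaluated at any of its minimizers.
Hence $\Phi_\tau'\ge(\lambda/2)(\tau-\tau_I)_+$ almost everywhere.
As $\Phi_\tau$ is Lipschitz and nondecreasing,
\[
\int1\{\Phi_\tau\le2\delta\}(\tau-\tau_I)_+\,du\le4\delta/\lambda .
\]
If $\sigma\in I$ and $\tau_I<\tau\le\sigma$, then $\Phi_\tau\le2\delta$.
Integrating over $\tau\in I$ gives $\int D_I^21\{\sigma>\tau_I\}\,du\le8\delta|I|/\lambda$.
The case $\sigma<\tau_I$ is symmetric.

(b) After a strictly decreasing function is added to an objective, every new minimizer is at least as large as every old one.
This follows by adding the two optimality inequalities.
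In particular, $\tau_I$ is nonincreasing along the line.
Let $\kappa=5\zeta/\lambda$.
On $I$, the function $Wg_x-\kappa v^\top\gamma$ is strictly decreasing, and $Wg_x+\kappa v^\top\gamma$ is strictly increasing.
So if $\sigma\in I$, both $\sigma$ and $\tau_I(y)$ lie in $[\tau_I(y+\kappa v),\tau_I(y-\kappa v)]$.
By monotonicity, the length of this interval integrates to at most $2\kappa|I|$.
\end{proof}

Below, we apply Lemma~\ref{lem:local} conditionally on the sample, on $G$, with $\sigma=\hat\tau$.
For a given $t_*$, we use the at most $C/t_*$ intervals $[jt_*,(j+2)t_*]\cap\T$.
Any two levels at distance at most $t_*$ lie in one of them.
As before, $D=1_G|\hat\tau(X)-\tau_m(X)|$.

\begin{proof}[Proof of Theorem~\ref{th:mse}]
Take $h=\delta_n^{1/\alpha}$ and $t_*=\lambda/(4L)$.
By Eqs.\ (\ref{eq:N}) and (\ref{eq:basic}), the excess of $\hat\tau$ is at most $CN_\T$, and $EN_\T\le C\delta_n$.
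Lemma~\ref{lem:local}(a) gives $E[D^21\{D\le t_*\}]\le C\delta_n/\lambda$.
By Eq.\ (\ref{eq:far}),
\begin{align*}
E[D^21\{D>t_*\}]
&\le C\int_{t_*/2}^1tP(D>t)\,dt\\
&\le\frac{C\delta_n}{\lambda}\int_{t_*/2}^1\left\{\frac1t+\frac1{(\lambda t)^{1/\alpha}}\right\}dt
\le\frac{C\delta_n}{\lambda^{1+1/\alpha}} .
\end{align*}
Eq.\ (\ref{eq:convert}), the clipping, and $P(G^c)\le1/n$ now give the upper bound on $\mathcal R_2$, for every $p\ge2$.

Let $p\ge3$.
If $\lambda^{1+1/\alpha}\ge\delta_n$, then $\ell(t_0)\asymp\lambda^{1/\alpha}\ge h_n^{\alpha/(\alpha+1)}$.
Thus $b(t_0)^\alpha\asymp\delta_n$ and $\Psi(t_0)\asymp\delta_n/\lambda^{1+1/\alpha}$.
Smaller values of $\lambda$ only enlarge the class.
Hence the minimax probability of an error larger than $t_0$ is at least $c\min\{1,\delta_n/\lambda^{1+1/\alpha}\}$.
This proves the lower bound and, with the upper bound, the criterion for consistency.

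For $p=2$, Eq.\ (\ref{eq:far}) gives $P(D>t)\le C\delta_n/(\lambda t^2)$ for all $t$, while $\Psi(t_0)\asymp\min\{1,\delta_n/\lambda\}$.
The criterion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mom}]
Here constants may depend on $q$ and $\lambda$, so $\ell_0(t)\asymp t$.
Theorem~\ref{th:tail} gives $\mathcal R_q\ge ct^q\Psi(t)$.
The choices $t=h_n^{\alpha-1}$, $t=h_n$, and $t=t_0$ yield the three lower bounds.

For $q\ge2$, the upper bound follows from the previous proof because the error is bounded.
For $1\le q<2$, take $h=h_n$.
Eq.\ (\ref{eq:far}) gives
\[
E[D^q1\{D>h\}]\le Ch^\alpha\int_{h/2}^1t^{q-3}\sqrt{\log(2+t/h)}\,dt\le Ch^{\alpha-2+q}.
\]
Lemma~\ref{lem:local}(b) with $t_*=h$ and $\zeta=CN_I/h$, which is allowed by Eq.\ (\ref{eq:interp}), gives
\[
E[D^q1\{D\le h\}]\le Ch^{q-1}\sum_IEN_I\le Ch^{\alpha-2+q}.
\]
For $\alpha=2$, this last bound is trivial, so it also holds for the Ohta--Hara estimator.
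The remainder in Eq.\ (\ref{eq:convert}) and the event $G^c$ contribute at most $Ch^{q(\alpha-1)}\le Ch^{\alpha-2+q}$.
The case $q<1$ follows from $q=1$ by Jensen's inequality.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:uni}}

\begin{proof}
The lower bound is Eq.\ (\ref{eq:convexlb}) with $\alpha=2$; we take $\lambda_0$ and $t_0$ small enough for that case too.

For the upper bound, we may assume $n\lambda^2t^5\ge1$, so that $t\ge n^{-1/5}$.
Let $h=t/(8L)$.
On $G$, we have $|\hat m-m|\le L|\hat\tau-\tau_m|+Ca_n$.
An error larger than $t$ therefore implies $|\hat\tau-\tau_m|>4h$.

Suppose that $\hat\tau(x)=\tau_k>\tau_m(x)+4h$; the other case is symmetric.
Then $s(\cdot|x)$ is nondecreasing on $[\tau_{k-4},\tau_{k+1}]$.
Its average over $[\tau_{k-1},\tau_{k+1}]$ is at least $s(\tau_{k-1}|x)$, and its average over $[\tau_{k-4},\tau_{k-2}]$ is at most $s(\tau_{k-2}|x)$.
Since $\hat s(\tau_k|x)\le\hat s(\tau_{k-3}|x)$,
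\[
0\le x^\top\{\gamma(\tau_{k-1})-\gamma(\tau_{k-2})\}\le C\sum_{j=k-4}^{k}\xi_j .
\]
By B3 and Eq.\ (\ref{eq:slab}), the error probability is at most $1/n+C(\lambda h)^{-1}\sum_jE\xi_j$.

Each $s(\cdot|x)$ has total variation at most $2L$ on $\T^+$.
Applying this at $p$ fixed linearly independent points $x$ shows that $\gamma$ has total variation at most $C$, and so $\sum_jv_j\le C$.
Lemma~\ref{lem:qr} with $M=1$ gives $\sum_jE\xi_j\le C(nh^3)^{-1/2}$, which completes the proof.
\end{proof}

\subsection*{Proof of Proposition~\ref{pr:gen}}

\begin{proof}
If B3 fails for $\gamma(\tau)+\tau v$, then $-v$ is within distance $\lambda$ of the image of
\[
(\tau,\sigma)\mapsto\int_0^1\gamma'(\sigma+u(\tau-\sigma))\,du,\qquad(\tau,\sigma)\in\T^2 .
\]
This map is Lipschitz by B4.
The $\lambda$-neighborhood of its image is therefore covered by $C\lambda^{-2}$ balls of radius $2\lambda$.
\end{proof}

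\end{document}
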